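# A square-root barrier for learning quantum Hamiltonians with high-weight terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Liu, Moitra, and Tang showed that a Hamiltonian can be learned from its Gibbs state in polynomial time at any constant inverse temperature $\beta$. They assume that each qubit meets $O(1)$ terms and that each term has constant weight $k$. We ask how far $k$ can grow while the first assumption is kept.

For commuting terms, $k$ can be arbitrary. In general it cannot: $e^{\Omega(\beta\sqrt k)}$ copies may be necessary even when each qubit meets only two terms. For two terms per qubit, we give a matching quantum algorithm whose running time is $e^{O(\beta\sqrt k)}$ times a polynomial. In this class, polynomial-time learning on $n$ qubits at a fixed temperature is therefore possible exactly when $k=O(\log^2 n)$. The exponent is also $\Theta(\beta\sqrt d)$ for multiplicatively independent terms, each anticommuting with at most $d\ge1$ others. For any constant number of terms per qubit, we prove the weaker upper bound $O(\beta\sqrt k+\beta^2k)$ on the exponent.

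## 1 Introduction

A system in thermal equilibrium reveals its interactions through its fluctuations. Classically, a spin that meets few terms is cheap to flip, so it flips often enough to expose those terms, however many other spins they involve. This paper studies what remains of that principle for quantum systems.

**Problem (Hamiltonian learning).** Let $H=\sum_{a=1}^m\lambda_aE_a$ act on $n$ qubits. The terms $E_a$ are known, distinct, non-identity Pauli operators, and $\lambda\in[-1,1]^m$ is unknown. Given $\beta>0$, $\varepsilon\in(0,1)$, and copies of $\rho=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$, output $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\le\varepsilon$.

We track three parameters:

- the *weight* $k$, the largest number of qubits in a term;
- the *qubit degree* $g$, the largest number of terms acting on a qubit;
- the *anticommutation degree* $d$, the largest number of terms that anticommute with a given term.

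Always $d\le k(g-1)$. The terms are *independent* if no nonempty product of distinct terms is a multiple of the identity. For example, $m$ uniformly random Paulis are independent with probability at least $1-2^{m-2n}$.

**Prior work.** Anshu, Arunachalam, Kuwahara, and Soleimanifar [AAKS20] proved that polynomially many copies suffice on lattices. Bakshi, Liu, Moitra, and Tang [BLMT23] gave the first polynomial-time algorithm at every constant temperature. It runs in time $\operatorname{poly}(m)(1/\varepsilon)^{\exp(C\beta)}$, where $C$ is an unspecified function of the weight and the degree. Narayanan [Nar24] lowered the exponent to $O(\beta^2)$. On lattices, [CAN25, Ber26, Yan26] culminate in $\widetilde O(e^{O(\beta)}\varepsilon^{-2}\log n)$ copies for $\beta\ge1$. All of these works treat $k$ as a constant.

The worst-case lower bounds we know of use classical Hamiltonians. Haah, Kothari, and Tang [HKT21] prove $\Omega(e^{2\beta}\log m/(\beta\varepsilon)^2)$, and the exponent grows with $g$ [SW12]. Neither bound grows with $k$. The analysis of [BLMT23], however, rests on an estimate of Arad, Kuwahara, and Landau [AKL16] whose energy scale is $gk$. It is not clear whether the extra factor belongs to the problem or to the proof.

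**Question.** *At bounded qubit degree, for which weights is Hamiltonian learning possible in polynomial time?*

### 1.1 Our results

We first show that some restriction on the weight is necessary.

**Theorem 1.1 (Lower bound).** *For all integers $k,r\ge1$ there are $m=r(k+1)$ independent terms of weight $k$ on $mk/2$ qubits, with $g=2$ and $d=k$, for which the following holds. For every $\beta>0$ and $\varepsilon\le1/6$, learning with success probability $2/3$ requires*
$$\Omega\left(\frac{e^{\beta\sqrt{k+1}}}{\beta^2(k+1)\,\varepsilon^2}\,\log\frac{2m}{k+1}\right)$$
*copies, even with joint measurements and unlimited time.*

The example behind this theorem is elementary. Most of our work goes into showing that nothing much worse can happen when $g=2$ or when the terms are independent.

**Theorem 1.2 (Upper bound).** *A quantum algorithm solves Hamiltonian learning with probability $1-\delta$ using*
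$$\operatorname{poly}(n,m,1/\varepsilon,1/\beta,\log(1/\delta))\cdot e^{B}$$
*copies and time, where*

- *(a) $B=O(\beta\sqrt{d+1})$ if the terms are independent, with no restriction on $k$ or $g$;*
- *(b) $B=O(\beta\sqrt k)$ if $g\le2$;*
- *(c) $B=O_g\big(\beta\sqrt{d+1}+\min(\beta,\beta^2)\,d\big)$ in general.*

Setting $d=0$ in (c) shows that commuting Hamiltonians have exponent $O_g(\beta)$ at every weight. Theorem 1.1 thus separates the sample complexities of quantum and classical learning at bounded qubit degree. Comparing the exponents in the two theorems with $\log n$ gives two thresholds.

**Corollary 1.3 (Thresholds).**

- *(i) Fix $\beta>0$. Hamiltonians with $g\le2$ and weight at most $k=k(n)$ can be learned in time $\operatorname{poly}(n,1/\varepsilon)$ if and only if $k=O(\log^2n)$.*
- *(ii) Fix $g\ge2$ and let $k\le\sqrt n$. Learning in time $\operatorname{poly}(n,1/\varepsilon,1/\beta)$ is possible if $\beta\sqrt k=O(\sqrt{\log n})$, and impossible if $\beta\sqrt k=\omega(\log n)$.*

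A key ingredient of [BLMT23] is a lower bound on second moments in the Gibbs state (their Theorem 2.13, following [AAKS20]). For independent terms, we find the optimal exponent in such a bound.

**Theorem 1.4 (Smallest possible fluctuations).** *If the terms are independent and $\beta\ge1$, then every $W=\sum_av_aE_a$ with $v\in\mathbb R^m$ satisfies*
$$\operatorname{Var}_\rho(W)\ge e^{-O(\beta\sqrt{d+1})}\|v\|_\infty^2 .$$
*The exponent is optimal up to a constant factor.*

**Remark (On what is left open).** For fixed $g\ge3$, dependent terms, and constant $\beta$, our bounds place the exponent between $\sqrt k$ and $k$. We do not determine it.

**Remark (On measurements).** The algorithm measures one copy at a time, but its measurements simulate a candidate Hamiltonian. The algorithm of [BLMT23] needs only single-qubit measurements. We do not optimize our polynomial factors.

### 1.2 Technical overview

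**Amplifying a gap.** A sum of $N$ pairwise anticommuting Paulis squares to $N\cdot I$, so its spectral gap is $2\sqrt N$. Giving each pair of terms its own qubit achieves this with $g=2$. The Gibbs state is then exponentially close to the normalized ground-space projector, which carries no information about the scale of $H$.

**Working below the frequency of a term.** Suppose a candidate $H'$ explains the data, and let $W=H-H'$. With a budget of $e^{O(\beta\Delta)}$ we can check that $W$ nearly commutes with the part of $U\sqrt\rho$ whose Bohr frequencies lie in $[-\Delta,\Delta]$, for Paulis $U$ of our choice. We must deduce that $W\approx0$.

The usual approach takes $\Delta$ so large that the filter barely changes the terms of $W$. This needs $\Delta\gtrsim k$. Already for $H=X^{\otimes k}+\sum_iZ_i$ at constant temperature, applying the first term typically changes the energy by $\Theta(k)$. We can afford only $\Delta\approx\sqrt k$.

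**Flipping one sign.** Take independent terms, and normalize the largest coefficient of $W$ to $v_a=1$. Flipping the sign of $E_a$ moves the filtered vector by $O(1/\Delta)$ but changes $W$ by a constant. Both vectors can pass the check only if the part $Y$ of $W$ that anticommutes with $E_a$ has size $\Omega(\Delta)$ on them. Since $Y$ has up to $d$ summands, this is not yet a contradiction.

**Flipping many signs.** With random signs, $Y$ would have size about $\sqrt d$. Flipping $d$ signs seems to cost energy $d$, which is far outside the filter. The main observation is that every term with a non-negligible coefficient in $W$ has thermal expectation $O(1/\Delta)$. Randomizing only those terms costs energy $O(d/\Delta)$, which is affordable once $\Delta\gtrsim\sqrt d$. The filtered vector depends on the signs, but its total influence is $O(d/\Delta^2)$, so the cancellation in $Y$ survives.

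### 1.3 Further related work

**Learning from stationarity.** Our algorithm follows the stationarity test of Bergamaschi [Ber26] and its projected-gradient version due to Yang [Yan26], who also uses a smooth frequency filter and a local Pauli twirl. It uses the operator Fourier transform of [CKBG23], which [CAN25] brought to this problem. The positivity in Section 7 is a form of energy–entropy balance [AS77], used for learning in [Art24]. Enforcing $[H',\rho]\approx0$ separately comes from [BLMT23]. The new ingredient is the argument of Section 6, which works at bandwidth $\sqrt d$.

**Anticommutation and gaps.** The identity for sums of anticommuting operators is standard; see [HO22] for anticommutation graphs in Hamiltonian complexity. Farajollahpour [Far26] shows how a gap hides the scale of a fixed Hamiltonian as $\beta\to\infty$. Putterman, Zlokapa, and Cotler [PZC26] study how other thermal thresholds depend on locality. As we recall it, the scale $\beta\approx k^{-1/2}$ also arises there, for zeros of the partition function.

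## 2 Background

### 2.1 Linear algebra

We write $\|\cdot\|$ for the operator norm, $(X,Y)=\operatorname{tr}X^\dagger Y$ for the Hilbert–Schmidt inner product, and $\|\cdot\|_2$ for the associated norm. Paulis are Hermitian. Put $\langle X\rangle=\operatorname{tr}\rho X$ and $\psi=\sqrt\rho$.

For Hermitian $K$, the map $L_K=[K,\cdot\,]$ is self-adjoint. Let $L=L_H$. If $H$ has eigenvalues $\nu_i$, then $u(L)$ multiplies the $(i,j)$ entry of a matrix by $u(\nu_i-\nu_j)$, where $|\nu_i-\nu_j|\le2m$. Hence
$$u(L)(Y\psi)=(u(L)Y)\psi,\qquad e^{-\beta L/2}(Y\psi)=\psi Y.\tag{1}$$
For a unitary $V$, the relative entropy satisfies
$$D(V\rho V^\dagger\,\|\,\rho)=\beta\langle V^\dagger HV-H\rangle.\tag{2}$$
We use the standard bounds $D(\rho'\|\rho)\ge\frac12\|\rho'-\rho\|_1^2$ and $D(\rho'\|\rho)\ge\|\sqrt{\rho'}-\sqrt\rho\|_2^2$.

### 2.2 Pauli terms

A Pauli *flips* a term if the two anticommute.

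**Lemma 2.1.**

- *(a) If the terms are independent, we can efficiently find, for each $b$, a Pauli $U^{(b)}$ that flips $E_b$ and no other term.*
- *(b) If $g\le2$, every connected component of overlapping terms is either independent or commuting.*
- *(c) Every term satisfies $|\langle E_b\rangle|\le\min(1,\beta g)$.*

*Proof.* (a) The terms are linearly independent in $\mathbb F_2^{2n}$, and the symplectic form is nondegenerate. Gaussian elimination finds $U^{(b)}$.

(b) Suppose a nonempty subset of a component multiplies to a scalar. Each qubit it touches is touched by two of its members with the same letter, and hence by no other term. So the subset is the whole component, and its members commute.

(c) Let $b$ attain $p=\max_b|\langle E_b\rangle|$, and let $U$ be a single-qubit Pauli that flips $E_b$. Then $\|U\rho U-\rho\|_1\ge2p$. Since $U$ flips at most $g$ terms, (2) gives $2p^2\le\beta\langle UHU-H\rangle\le2\beta gp$. ∎

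### 2.3 A low-pass filter

Fix $\Delta\ge1/\beta$. With $u=|x|/\Delta$, let
$$f(x)=\begin{cases}1-6u^2+6u^3,&u\le1/2,\\2(1-u)^3,&1/2\le u\le1,\\0,&u\ge1.\end{cases}$$
This is a normalized fourfold self-convolution of the indicator of a symmetric interval. Therefore $f(x)=\mathbb E\,e^{ixT}$ for a symmetric random variable $T$ with $\mathbb E\,T^2=12/\Delta^2$. Likewise $f(x)^2=\mathbb E\,e^{ixT'}$ with $\mathbb E\,T'^2=24/\Delta^2$. Both $\mathbb E|T|$ and $\mathbb E|T'|$ are at most $5/\Delta$.

Put $P=f(L)$. It is self-adjoint and contracts both $\|\cdot\|$ and $\|\cdot\|_2$.

**Lemma 2.2 (Moving a filtered operator past $\psi$).** *For any $Y$ and any real $t$, we can write $e^{itL}P(Y\psi)=Y_t\psi=\psi\tilde Y_t$ with $\|Y_t\|\le\|Y\|$ and $\|\tilde Y_t\|\le2e^{\beta\Delta}\|Y\|$.*

*Proof.* By (1) we may take $Y_t=e^{itL}PY$ and $\tilde Y_t=e^{itL}\tilde f(L)Y$, where $\tilde f(x)=f(x)e^{\beta x/2}$. Write $\tilde f(x)=\int\kappa(\tau)e^{ix\tau}d\tau$. Each $e^{i\tau L}$ preserves the operator norm, so it suffices to bound $\int|\kappa|$. Using $|f'|\le2/\Delta$, the Carlson–Beurling inequality gives
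$$\int|\kappa|\le\big(\|\tilde f\|_{L^2}\|\tilde f'\|_{L^2}\big)^{1/2}\le e^{\beta\Delta/2}\sqrt{4+\beta\Delta}\le2e^{\beta\Delta}.\qquad∎$$

## 3 A lower bound from anticommuting terms

*Proof of Theorem 1.1.* Let $N=k+1$. Place a qubit on each edge of the complete graph on $N$ vertices, and set
$$E_a=\prod_{b>a}X_{\{a,b\}}\prod_{b<a}Z_{\{a,b\}}.$$
Each term has weight $k$. Each qubit carries $X$ in one term and $Z$ in one other, so $g=2$ and the terms are independent. Any two terms share exactly one qubit, so they anticommute.

Thus $\Gamma=N^{-1/2}\sum_aE_a$ is traceless and satisfies $\Gamma^2=I$. Put $b_0=\beta\sqrt N$. The Gibbs state of $t\sum_aE_a$ is
$$\rho_t\propto I-\tanh(b_0t)\,\Gamma,\tag{3}$$
and its log-partition function is $\log\cosh(b_0t)$ plus a constant. Relative entropy is the Bregman divergence of this function. Its second derivative is at most $4b_0^2e^{-b_0}$ on $[1/2,1]$. For $\varepsilon\le1/6$ we get
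$$D_0:=D(\rho_{1-3\varepsilon}\,\|\,\rho_1)\le18\,\varepsilon^2b_0^2e^{-b_0}.$$

Now take $r$ disjoint copies of this system. Under hypothesis $0$, every block has $t=1$. Under hypothesis $j\in\{1,\dots,r\}$, block $j$ alone has $t=1-3\varepsilon$. An $\varepsilon$-accurate estimate identifies the hypothesis. All these states commute, so testing between them is a classical problem.

Suppose $M$ copies suffice. Pinsker's inequality for hypotheses $0$ and $1$ gives $MD_0\ge2/9$. For uniformly random $j\ge1$, the mutual information between $j$ and the data is at most $MD_0$, by comparison with hypothesis $0$. Fano's inequality then gives $MD_0\ge\frac23\log r-\log2$. Together these yield $M=\Omega(\log(2r)/D_0)$. ∎

## 4 Measuring the drift of a candidate

Fix a candidate $H'=\sum_a\lambda'_aE_a$ with $\lambda'\in[-1,1]^m$, and write $X(t)=e^{iH't}Xe^{-iH't}$. For a Pauli $U$ and a width $0<s\le1/10$, define
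$$A_x=\frac1{\sqrt{2\pi}}\int h(t)e^{-ixt}U(t)\,dt,\qquad h(t)=(2s^2/\pi)^{1/4}e^{-s^2t^2}.$$
Let $\gamma(x)=1/(1+e^{\beta x})$ and $x_0=2m+1$.

**Definition 4.1 (Drift).** For a distribution $\mathcal U$ on Paulis, the *drift* at $\lambda'$ is the vector $\Phi=F+G\in\mathbb R^m$, where
$$F_a=\mathbb E_{U\sim\mathcal U}\int_{-x_0}^{x_0}\gamma(x)\operatorname{Re}\langle A_x^\dagger[E_a,A_x]\rangle\,dx,\qquad G_a=\langle E_a(1/m)-E_a\rangle.$$

Since $\int h^2=1$, Plancherel's theorem gives
$$\int\|A_xZ\|_2^2\,dx=\|Z\|_2^2\quad\text{for every matrix }Z.\tag{4}$$
By Cauchy–Schwarz, $|F_a|\le2$. Hence $|\Phi_a|\le4$.

**Lemma 4.2 (Estimating the drift).** *If $\mathcal U$ can be sampled efficiently, then $\Phi$ can be estimated to error $\zeta$ in every coordinate, with probability $1-\delta$, using $\operatorname{poly}(n,m,1/s,1/\zeta,\log(1/\delta))$ copies and time.*

*Proof.* Draw $U\sim\mathcal U$, draw $x$ uniformly from $[-x_0,x_0]$, and draw $t,t'$ independently with density proportional to $h$. Up to a known factor of at most $x_0/s$, the number $F_a$ is the mean of
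$$\gamma(x)\operatorname{Re}\Big[e^{ix(t'-t)}\big\langle U(t')E_aU(t)-U(t')U(t)E_a\big\rangle\Big].$$
Both operators in the expectation are unitary, so two Hadamard tests give a bounded unbiased estimator. The same applies to $G_a$.

The Gaussian times can be truncated at a polynomial value with negligible bias. The evolutions can then be simulated to inverse-polynomial error by a product formula. Hoeffding's inequality finishes the proof. ∎

## 5 Algorithm and analysis

We measure the error of a candidate through the following quantity.

**Definition 5.1 (Flip families and defects).** A *flip family* is a list $S=(U_1,\dots,U_\ell)$ of Paulis. For $\sigma\in\{0,1\}^\ell$, let $U_\sigma$ be the Pauli proportional to $\prod_iU_i^{\sigma_i}$. Given $W=\sum_av_aE_a$, define
$$\operatorname{def}(U)=\|L_WP^2(U\psi)\|_2,\qquad\operatorname{def}(S)=\big(\mathbb E_\sigma\operatorname{def}(U_\sigma)^2\big)^{1/2},$$
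where $\sigma$ is uniform.

We choose the bandwidth $\Delta$ and a list $\mathcal S$ of at most $2m$ flip families in one of two ways.

**Independent terms.** Set $\Delta=1/\beta+3000\sqrt{d+1}$. Let $Q$ be any set with
$$\{b:|\langle E_b\rangle|\le11/\Delta\}\subseteq Q\subseteq\{b:|\langle E_b\rangle|\le13/\Delta\}.\tag{5}$$
We can find one by estimating each $\langle E_b\rangle$ to error $1/\Delta$. For each $a$, put two families in $\mathcal S$. The first consists of $U^{(a)}$ alone. The second, called $S_a$, consists of $U^{(a)}$ followed by all $U^{(b)}$ such that $b\in Q$ and $E_b$ anticommutes with $E_a$.

**General terms.** Set
$$\Delta=1/\beta+1000g^2\Big(\sqrt{g+d}+g(g+d)\min(1,\beta g)\Big).$$
For each $a$, put in $\mathcal S$ a family $S_a$ of at most $g+d$ single-qubit Paulis, built as follows.

1. Start with a Pauli $U_1$ that flips $E_a$.
2. For each other term $E_b$ flipped by $U_1$, add a Pauli that flips exactly one of $E_a$ and $E_b$.
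3. For each $E_b$ that anticommutes with $E_a$, add a Pauli that flips $E_b$.

In both cases, put $R=m\Delta e^{\beta\Delta}/\varepsilon$. Then $R\ge1000$, and each of $m$, $\beta$, $1/\beta$, $\Delta$, $e^{\beta\Delta}$, and $1/\varepsilon$ is at most $R$. Also put $\eta=(\beta+4m)s^2$.

The analysis rests on two lemmas, proved in Sections 6 and 7.

**Lemma 5.2 (Identifiability).** *In both cases, every $v\in\mathbb R^m$ satisfies*
$$\max_{S\in\mathcal S}\operatorname{def}(S)\ge\Delta^{-3}\|v\|_\infty.$$

**Lemma 5.3 (The drift detects the defect).** *Let $v=\lambda-\lambda'$, so that $W=H-H'$. Then $v\cdot\Phi\ge-\eta$. If $v\cdot\Phi\le11\eta$, then*
$$\mathbb E_{U\sim\mathcal U}\operatorname{def}(U)^2\le R^{C_0}\sqrt s,$$
*where $C_0>0$ is an absolute constant.*

> **Algorithm 5.4 (Learning with random flips).**
>
> **Input:** The terms, the parameters $\beta,\varepsilon,\delta$, and copies of $\rho$.
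>
> **Operation:**
> 1. Construct $\Delta$ and $\mathcal S$. Let $\mathcal U$ be the law of $U_\sigma$ for uniform $S\in\mathcal S$ and uniform $\sigma$.
> 2. Set $s=R^{-2C_0-20}$, $\alpha=\eta/(25m)$, and $J=\lceil m/(\alpha\eta)\rceil$. Start at $\lambda^{(0)}=0$.
> 3. For $j=0,\dots,J-1$, compute an estimate $\hat\Phi^{(j)}$ of the drift $\Phi^{(j)}$ at $\lambda^{(j)}$, with error at most $\eta/(2m)$ per coordinate. Let $\lambda^{(j+1)}$ be $\lambda^{(j)}+\alpha\hat\Phi^{(j)}$ clipped to $[-1,1]^m$.
>
> **Output:** The coordinatewise median of $\lambda^{(0)},\dots,\lambda^{(J-1)}$.

*Proof of Theorem 1.2.* By Lemma 4.2 and a union bound, all estimates are accurate with probability $1-\delta$, at total cost $\operatorname{poly}(n,R,\log(1/\delta))$. Condition on this event.

Let $v^{(j)}=\lambda-\lambda^{(j)}$. Clipping does not increase the Euclidean distance to $\lambda$, and the entries of $\hat\Phi^{(j)}$ are at most $5$ in absolute value. Therefore
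$$\|v^{(j+1)}\|_2^2\le\|v^{(j)}\|_2^2-2\alpha\Big(v^{(j)}\cdot\Phi^{(j)}-\tfrac32\eta\Big).$$
Since $\|v^{(0)}\|_2^2\le m$, summing shows that the average of $v^{(j)}\cdot\Phi^{(j)}$ is at most $2\eta$. Each of these numbers is at least $-\eta$, so at least three quarters of them are at most $11\eta$. For those $j$, Lemmas 5.2 and 5.3 give
$$\|v^{(j)}\|_\infty^2\le2m\Delta^6R^{C_0}\sqrt s\le2R^{-3}\le\varepsilon^2.$$
Hence the median is $\varepsilon$-accurate.

Since $\Delta\le e^{\beta\Delta}/\beta$, the cost has the stated form with $B=O(\beta\Delta-1)$. The two choices of $\Delta$ give (a) and (c).

For (b), the Gibbs state is a tensor product over connected components. By Lemma 2.1(b), each component is covered either by (a) with $d\le k$ or by (c) with $d=0$. We learn each with failure probability $\delta/m$. ∎

*Proof of Theorem 1.4.* Let $W_0=W-\langle W\rangle I$, so that $\|W_0\psi\|_2^2=\|\psi W_0\|_2^2=\operatorname{Var}_\rho(W)$. Lemma 2.2 with $Y=PU$ and $t=0$ gives
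$$L_WP^2(U\psi)=W_0\psi\tilde Y_0-Y_0\psi W_0.$$
Thus $\operatorname{def}(U)\le3e^{\beta\Delta}\sqrt{\operatorname{Var}_\rho(W)}$ for every $U$. By Lemma 5.2,
$$\operatorname{Var}_\rho(W)\ge\tfrac19\Delta^{-6}e^{-2\beta\Delta}\|v\|_\infty^2,$$
which is the claimed bound when $\beta\ge1$.

For optimality, take the state (3) with $t=1$ and $N=d+1$. There $\sum_aE_a$ has variance $N\operatorname{sech}^2(\beta\sqrt N)$. ∎

## 6 A proof of identifiability (Lemma 5.2)

### 6.1 Filtered vectors

To compare different Paulis $U$, we undo $U$ after filtering. Define
$$\phi_U=U\,P^2(U\psi)=\mathbb E\big[e^{iT'UHU}e^{-iT'H}\big]\psi,\qquad\mathcal W_U(X)=UWU\,X-XW.$$
Then $\phi_I=\psi$ and $\|\phi_U\|_2\le1$. The map $\mathcal W_U$ is self-adjoint, and $\|\mathcal W_U\phi_U\|_2=\operatorname{def}(U)$.

**Lemma 6.1.** *For all Paulis $U$ and $U'$,*
$$\|\phi_U-\phi_{U'}\|_2\le\frac5\Delta\,\|UHU-U'HU'\|,\tag{6}$$
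$$\|\phi_U-\psi\|_2^2\le\frac{30}\Delta\,\langle UHU-H\rangle.\tag{7}$$

*Proof.* The first bound follows from $\|e^{itK}-e^{itK'}\|\le|t|\,\|K-K'\|$ for Hermitian $K$ and $K'$.

For the second, let $p_j$ be the eigenvalue of $\rho$ corresponding to $\nu_j$. Draw $(i,j)$ with probability $|U_{ij}|^2p_j$. Put $\omega=\nu_i-\nu_j$ and $u=|\omega|/\Delta$. Since $0\le1-f(\omega)^2\le\min(1,12u^2)$,
$$\|\phi_U-\psi\|_2^2=\mathbb E\,(1-f(\omega)^2)^2\le12\,\mathbb E\min(u,u^2).$$
On the other hand, $|U_{ij}|=|U_{ji}|$ and $p_j-p_i=(p_j+p_i)\tanh(\beta\omega/2)$. Symmetrizing in $i$ and $j$, and using $\beta\Delta\ge1$, we get
$$\langle UHU-H\rangle=\mathbb E\,\omega=\mathbb E\,\omega\tanh(\beta\omega/2)\ge\Delta\tanh(1/2)\,\mathbb E\min(u,u^2).$$
Finally, $12/\tanh(1/2)<30$. ∎

Inequality (7) involves only the *average* energy cost of $U$. This is what lets us flip many terms at once.

### 6.2 Randomizing the signs

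Write $b\sim a$ if $E_b$ anticommutes with $E_a$. For a flip family $S=(U_1,\dots,U_\ell)$, let
$$I_b=\{i:U_i\text{ flips }E_b\},\qquad\mu=\sum_{b:\,I_b\ne\emptyset}|\langle E_b\rangle|.$$

**Lemma 6.2 (Key inequality).** *Suppose that $|v_a|=\|v\|_\infty=1$, that each $U_i$ flips at most $q$ terms, and that*

- *(i) $1\in I_a$, and $I_b\ne I_a$ for every $b\ne a$;*
- *(ii) $\sum_{b\sim a,\ I_b=\emptyset}|v_b|\le1$;*
- *(iii) $\Delta\ge1000q^2(\sqrt\ell+\mu)$.*

*Then $\operatorname{def}(S)\ge1/2$.*

*Proof.* Write $\phi_\sigma$ and $\mathcal W_\sigma$ for $\phi_{U_\sigma}$ and $\mathcal W_{U_\sigma}$. Let $\chi_b(\sigma)=(-1)^{\sum_{i\in I_b}\sigma_i}$, so that $U_\sigma E_bU_\sigma=\chi_b(\sigma)E_b$. Let $\sigma^i$ be $\sigma$ with bit $i$ changed. For a matrix-valued function $Z$ of $\sigma$, define
$$\partial_iZ=\tfrac12(Z_\sigma-Z_{\sigma^i}),\qquad M_iZ=\tfrac12(Z_\sigma+Z_{\sigma^i}),\qquad\|Z\|_*^2=\mathbb E_\sigma\|Z_\sigma\|_2^2.$$

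*Step 1: the filtered vector moves little.* By (6) and (iii), at every $\sigma$,
$$\|\partial_i\phi\|_2\le\theta:=\frac{5q}\Delta\le\frac1{200q\sqrt\ell}.\tag{8}$$
Also $\mathbb E_\sigma\langle U_\sigma HU_\sigma-H\rangle=-\sum_{I_b\ne\emptyset}\lambda_b\langle E_b\rangle\le\mu$. So (7) and (iii) give
$$\|\phi-\psi\|_*\le\sqrt{30\mu/\Delta}\le0.18/q.\tag{9}$$

*Step 2: square-root cancellation.* Let $Y=\sum_{b\sim a}v_b\chi_bE_b$. We claim that
$$\|Y\phi\|_*\le3q\sqrt\ell.\tag{10}$$
Split $Y=Y_0+\sum_{i=1}^\ell Y_i$, where $Y_0$ collects the terms with $I_b=\emptyset$ and $Y_i$ those with $\min I_b=i$. Then $\|Y_0\|\le1$ by (ii), and $\|Y_i\|\le q$. With $K_i=Y_iM_i\phi$, we have
$$Y\phi=Y_0\phi+\sum_iY_i\,\partial_i\phi+\sum_iK_i.$$
The first two parts have total norm at most $1+\ell q\theta$.

The function $K_i$ changes sign when bit $i$ changes. So its Walsh–Fourier coefficients $\hat K_i(\mathcal J)$ vanish unless $i\in\mathcal J$. By Parseval and Cauchy–Schwarz,
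$$\Big\|\sum_iK_i\Big\|_*^2=\sum_{\mathcal J}\Big\|\sum_{i\in\mathcal J}\hat K_i(\mathcal J)\Big\|_2^2\le\sum_i\sum_{\mathcal J}|\mathcal J|\,\|\hat K_i(\mathcal J)\|_2^2=\sum_{i,j}\|\partial_jK_i\|_*^2.$$
This is the Boolean form of the standard $L^2$ bound for a divergence.

Let $c_{ij}$ be the number of terms in $Y_i$ flipped by $U_j$, so that $\sum_ic_{ij}\le q$. The product rule
$$\partial_jK_i=(\partial_jY_i)(M_jM_i\phi)+(M_jY_i)(\partial_jM_i\phi)$$
gives $\|\partial_jK_i\|_*\le c_{ij}+q\theta$. Hence $\|\sum_iK_i\|_*\le q\sqrt\ell+\ell q\theta$. Altogether $\|Y\phi\|_*\le1+q\sqrt\ell+2\ell q\theta$, and (10) follows from (8).

*Step 3: flipping $E_a$.* Put
$$\phi'_\sigma=\phi_{\sigma^1},\qquad\tilde E=\chi_aE_a,\qquad V=\sum_{b:\,1\in I_b}v_b\chi_bE_b.$$
Then $\|V\|\le q$. The definitions give two identities:
$$\mathcal W_\sigma(\phi'-\phi)=2V\phi'+\mathcal W_{\sigma^1}\phi'-\mathcal W_\sigma\phi,$$
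$$\mathcal W_\sigma(\tilde E\phi)=\tilde E\,(\mathcal W_\sigma\phi-2Y\phi).$$
Take the inner product of the first identity with $\tilde E\phi$. Move $\mathcal W_\sigma$ onto $\tilde E\phi$ by self-adjointness, apply the second identity, and average over $\sigma$. Since $\|\phi'-\phi\|_2\le2\theta$, we obtain
$$\big|\mathbb E_\sigma(\tilde E\phi,V\phi')\big|\le(1+\theta)\operatorname{def}(S)+2\theta\|Y\phi\|_*\le1.005\operatorname{def}(S)+0.03.$$

By (i), $\mathbb E_\sigma\chi_a\chi_b=0$ for $b\ne a$, so $\mathbb E_\sigma(\tilde E\psi,V\psi)=v_a$. By (9), the left side above is therefore at least $1-2q\cdot0.18/q=0.64$. It follows that $\operatorname{def}(S)\ge1/2$. ∎

### 6.3 Choosing the flips

*Proof of Lemma 5.2.* By homogeneity, assume $|v_a|=\|v\|_\infty=1$.

*General terms.* Apply Lemma 6.2 to $S_a$ with $q=g$ and $\ell\le g+d$. Condition (i) holds by construction, and the sum in (ii) is empty. By Lemma 2.1(c), $\mu\le g(g+d)\min(1,\beta g)$, so (iii) holds. Hence $\operatorname{def}(S_a)\ge1/2\ge\Delta^{-3}$.

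*Independent terms.* Suppose that every family in $\mathcal S$ has defect less than $\Delta^{-3}$. We first show that $W$ has almost no weight outside $Q$.

For $U=U^{(b)}$ we have $\mathcal W_I(X)-\mathcal W_U(X)=2v_bE_bX$. Therefore
$$2v_b\,(\psi,E_b\phi_U)=(\mathcal W_I\psi,\phi_U)-(\psi,\mathcal W_U\phi_U).$$
The right side has absolute value at most $\operatorname{def}(I)+\operatorname{def}(U)$. This is at most $2\Delta^{-3}$, because $U^{(b)}$ alone forms a family in $\mathcal S$. By (6), $\|\phi_U-\psi\|_2\le10/\Delta$. Hence
$$|v_b|\,\big(|\langle E_b\rangle|-10/\Delta\big)\le\Delta^{-3}.$$
By (5), it follows that $|v_b|\le\Delta^{-2}$ whenever $b\notin Q$.

Now apply Lemma 6.2 to $S_a$ with $q=1$ and $\ell\le d+1$. Condition (i) is immediate. The sum in (ii) is at most $d\Delta^{-2}\le1$. By (5),
$$\mu\le1+13d/\Delta\le2\sqrt{d+1},$$
so (iii) holds. We conclude that $\operatorname{def}(S_a)\ge1/2$, a contradiction. ∎

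## 7 A proof that the drift detects the defect (Lemma 5.3)

In this section $W=H-H'$, so $\|W\|\le2m$. We write $\operatorname{poly}(R)$ for $R^{O(1)}$ with an absolute constant in the exponent. These factors never depend on $s$.

### 7.1 The two parts of the drift

**Lemma 7.1 (Stationarity).** $v\cdot G\ge\|L_W\psi\|_2^2/(4\beta m^2)$.

*Proof.* Let $\rho'=e^{-iH'/m}\rho\,e^{iH'/m}$. This evolution conserves $H'$, so (2) gives
$$\beta\,v\cdot G=D(\rho'\|\rho)\ge\|(e^{-iL_{H'}/m}-1)\psi\|_2^2.$$
The spectrum of $L_{H'}/m$ lies in $[-2,2]$, where $|e^{-iy}-1|\ge|y|/2$. Finally, $L_{H'}\psi=-L_W\psi$. ∎

**Lemma 7.2 (Detailed balance).** *There are numbers $\mathcal E(U)\ge0$ such that $v\cdot F\ge\mathbb E_U\,\mathcal E(U)-\eta$ and*
$$\|P([W,U]\psi)\|_2^2\le\operatorname{poly}(R)\,\big(\mathcal E(U)/s+s\big).$$

*Proof.* We first record some properties of $A_x$. Clearly $A_x^\dagger=A_{-x}$. Integration by parts and Plancherel's theorem give
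$$B_x:=[H',A_x]-xA_x=2s^2\,\frac{dA_x}{dx},\qquad\int\|B_x\psi\|_2^2\,dx=\int h'(t)^2dt=s^2.\tag{11}$$
Fourier inversion gives
$$\int A_x\,dx=(8\pi)^{1/4}\sqrt s\;U.\tag{12}$$
For $|x|\ge2m$, shift the contour in the definition of $A_x$ by $-i\operatorname{sgn}(x)(|x|-2m)/(2s^2)$, and use $\|U(t+i\tau)\|\le e^{2m|\tau|}$. This yields $\|A_x\|\le s^{-1/2}e^{-(|x|-2m)^2/(4s^2)}$. Since $s\le1/10$, it follows that
$$\int_{|x|>x_0}\|A_x\|^2dx\le\int_{|x|>x_0}\|A_x\|\,dx\le s^2.\tag{13}$$

*The first inequality.* Let $\Lambda(y)=e^{-y}-1+y\ge0$, and define
$$\mathcal E(U)=\frac1\beta\int\gamma(x)\,\big(A_x\psi,\ \Lambda(\beta(L-x))\,(A_x\psi)\big)\,dx.$$
By (1), $(A_x\psi,e^{-\beta L}(A_x\psi))=\|A_{-x}\psi\|_2^2$. Since $\gamma(x)e^{\beta x}=\gamma(-x)$, the contributions of $e^{-y}$ and $-1$ cancel after integration. Moreover,
$$(L-x)(A_x\psi)=[W,A_x]\psi+B_x\psi.\tag{14}$$
Using (11) and integrating by parts, we find
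$$\mathcal E(U)=\int\gamma(x)\operatorname{Re}\langle A_x^\dagger[W,A_x]\rangle\,dx-s^2\int\gamma'(x)\,\|A_x\psi\|_2^2\,dx.$$
The last term has absolute value at most $\beta s^2/4$, by (4). The range $|x|>x_0$ contributes at most $4ms^2$ to the first integral, by (13). Averaging over $U$ proves the first inequality.

*The second inequality.* For real $\omega$ and $x$, with $y=\beta(\omega-x)$, we claim that
$$\gamma(x)\Lambda(y)\ge\tfrac12\gamma(\omega)\,(1-e^{-|y|})^2.$$
If $y\ge0$, then $\gamma(x)\ge\gamma(\omega)$, and comparing derivatives shows $\Lambda(y)\ge\frac12(1-e^{-y})^2$. If $y=-z<0$, then $\gamma(x)\ge e^{-z}\gamma(\omega)$ and
$$e^{-z}\Lambda(-z)-\tfrac12(1-e^{-z})^2=e^{-z}(\sinh z-z)\ge0.$$
This proves the claim.

When $f(\omega)\ne0$ we have $\gamma(\omega)\ge\frac12e^{-\beta\Delta}$. Also $1-e^{-|y|}\ge|y|/(1+|y|)$. So for $|\omega|,|x|\le x_0$,
$$f(\omega)^2(\omega-x)^2\le4e^{\beta\Delta}(1/\beta+2x_0)^2\,\gamma(x)\Lambda(y).$$
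Apply this on the spectrum of $L$. Together with (11) and (14), it gives
$$\int_{-x_0}^{x_0}\|P([W,A_x]\psi)\|_2^2\,dx\le\operatorname{poly}(R)\,\mathcal E(U)+2s^2.$$
Now write $U$ as an integral using (12). Cauchy–Schwarz on $[-x_0,x_0]$ and (13) outside this interval give
$$\|P([W,U]\psi)\|_2\le s^{-1/2}\Big(\sqrt{2x_0}\,\big(\operatorname{poly}(R)\,\mathcal E(U)+2s^2\big)^{1/2}+4ms^2\Big).$$
Squaring finishes the proof. ∎

### 7.2 Exchanging the filter and the commutator

Lemma 7.2 filters after taking the commutator, whereas the defect filters first. Stationarity lets us exchange the two operations.

**Lemma 7.3.** *For every Pauli $U$,*
$$\operatorname{def}(U)^2\le\operatorname{poly}(R)\,\big(\|P([W,U]\psi)\|_2+\|L_W\psi\|_2\big).$$

*Proof.* Let $\xi=\|L_W\psi\|_2$ and $C=[W,H]$. Work in the eigenbasis of $H$, with $\omega=\nu_i-\nu_j$. Then
$$|(C\psi)_{ij}|=|W_{ij}|\sqrt{p_j}\,|\omega|,\qquad|(L_W\psi)_{ij}|=|W_{ij}|\sqrt{p_j}\,|1-e^{-\beta\omega/2}|.$$
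Since $|1-e^{-\beta\omega/2}|\ge|\omega|/(2/\beta+2m)$ and $C^\dagger=-C$, we get
$$\|\psi C\|_2=\|C\psi\|_2\le(2/\beta+2m)\,\xi.$$
By Lemma 2.2, for every $Y$ and every real $t$,
$$\|L_Ce^{itL}P(Y\psi)\|_2=\|C\psi\tilde Y_t-Y_t\psi C\|_2\le\operatorname{poly}(R)\,\xi\,\|Y\|.$$
The Jacobi identity says $[L_W,L]=L_C$. Hence $[L_W,e^{iTL}]=i\int_0^Te^{i(T-t)L}L_Ce^{itL}dt$. Apply this to $P(Y\psi)$ and average over $T$ to obtain
$$\|L_WP^2(Y\psi)-PL_WP(Y\psi)\|_2\le\operatorname{poly}(R)\,\xi\,\|Y\|.\tag{15}$$

Let $X=[W,P^2U]$. Then $\|X\|\le4m$ and $\|L_WP^2(U\psi)-X\psi\|_2\le\xi$. Write $\approx$ for equality up to an additive error of $\operatorname{poly}(R)\,\xi$. Using (15) first for $U$ and then for $X$,
$$\begin{aligned}\operatorname{def}(U)^2&\approx\big(X\psi,\ L_WP^2(U\psi)\big)\approx\big(X\psi,\ PL_WP(U\psi)\big)\\&=\big(PL_WP(X\psi),\ U\psi\big)\approx\big(L_WP^2(X\psi),\ U\psi\big)\\&=\big(P(X\psi),\ PL_W(U\psi)\big)\approx\big(P(X\psi),\ P([W,U]\psi)\big).\end{aligned}$$
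The last expression has absolute value at most $4m\,\|P([W,U]\psi)\|_2$. ∎

*Proof of Lemma 5.3.* Lemmas 7.1 and 7.2 give
$$v\cdot\Phi+\eta\ \ge\ \mathbb E_U\,\mathcal E(U)+\frac{\|L_W\psi\|_2^2}{4\beta m^2}\ \ge\ 0.$$
If $v\cdot\Phi\le11\eta$, both summands in the middle are at most $12\eta\le\operatorname{poly}(R)\,s^2$. Thus $\|L_W\psi\|_2\le\operatorname{poly}(R)\,s$. By Lemma 7.2 and Jensen's inequality, $\mathbb E_U\|P([W,U]\psi)\|_2\le\operatorname{poly}(R)\sqrt s$. Averaging Lemma 7.3 over $U$ completes the proof. ∎
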